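# A NOTE ON THE PESKUN ORDERING AND ERROR PROBABILITIES OF MARKOV CHAIN AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Peskun–Tierney theorem orders the asymptotic variances of two reversible kernels $P_1\succeq P_2$ with a common invariant distribution. This note compares the error probabilities of the two stationary chains, for functions bounded by one. Suppose the average of $n$ steps of $P_2$ exceeds $\varepsilon$ in absolute value with probability $\delta$. Let $K>1$, $r>0$ and $0<\gamma<1-e^{-r(K-1)/2}$. If $n\ge C\varepsilon^{-3/2}$, the probability that the running average of $P_1$ exceeds $K\varepsilon$ in absolute value at some time after $rn$ is at most $C\varepsilon^{-3}\delta^\gamma$. Here $C$ depends only on $K$, $r$ and $\gamma$. A similar inequality holds for crossings of linear boundaries with sufficiently large intercept, and it contains the Peskun–Tierney theorem as a limiting case. The state space is general, and neither irreducibility nor a spectral gap is assumed. In both inequalities the threshold for the exponent is best possible.

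*Key words and phrases.* Markov chain Monte Carlo, Peskun's theorem, covariance ordering, deviation inequalities.

## 1. Introduction.

Let $P_1$ and $P_2$ be transition kernels on a measurable space $(E,\mathscr E)$, both reversible with respect to a probability $\pi$. Write $\Pr_i$ for the law of the chain $X_0,X_1,\dots$ with kernel $P_i$ and $X_0\sim\pi$, and set

$$S_n=\sum_{j=1}^n f(X_j),\qquad \bar f_n=S_n/n .$$

The relation $P_1\succeq P_2$ means that, for $\pi$-almost every $x$, the measure $P_1(x,\cdot)$ is at least $P_2(x,\cdot)$ away from $x$. By Lemma 3 of Tierney (1998) it implies the covariance ordering

$$\langle\varphi,P_1\varphi\rangle\le\langle\varphi,P_2\varphi\rangle\qquad\text{for all }\varphi\in L^2(\pi).\tag{1}$$

Theorem 4 of that paper, which extends the finite state result of Peskun (1973), concludes that the asymptotic variances $v(f,P_i)=\lim n^{-1}\operatorname{Var}_i(S_n)$ satisfy

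$$v(f,P_1)\le v(f,P_2)\qquad\text{for all }f\in L^2(\pi)\text{ with }\pi(f)=0.\tag{2}$$

Tierney also shows by example that the variances need not be ordered at a fixed $n$.

Condition (1) is necessary as well as sufficient for (2) [Mira and Geyer (1999), Mira and Leisen (2009), Neal and Rosenthal (2025)]. There are versions of (2) for alternating kernels [Maire, Douc and Olsson (2014)], for a class of nonreversible samplers [Andrieu and Livingstone (2021)] and for approximate domination [Gagnon and Maire (2024)].

The closest results on error probabilities come from large deviation theory. Domination improves the large deviation rate function [Rey-Bellet and Spiliopoulos (2016)]. Chernoff bounds expressed through the norm of a tilted kernel [Lezaud (1998), Wu (2000), León and Perron (2004)] also improve under (1). These facts do not bound an error probability of $P_1$ by one of $P_2$. A set of very small probability on which the chains stick can make the rate function and the Chernoff bound useless, while hardly affecting a run of the length actually used.

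This note compares the probabilities themselves, for stationary chains, bounded $f$ and kernels satisfying (1). Section 2 proves the basic estimate. Section 3 uses it to compare probabilities of crossing a line with large intercept, and recovers (2) in full. Section 4 treats accuracy $\varepsilon$ and a fixed run length of order at least $\varepsilon^{-3/2}$. In both comparisons a probability $\delta$ for $P_2$ becomes a multiple of $\delta^\gamma$ for $P_1$, for any $\gamma$ below an explicit threshold that is less than one. Section 5 shows that these thresholds cannot be raised, even on finite state spaces with $P_1\succeq P_2$.

## 2. A boundary crossing inequality.

Let $P$ be reversible with respect to $\pi$, and let $g$ be measurable with $|g|\le b$. For $\theta>0$ define the self-adjoint operator

$$T_\theta\psi=e^{\theta g/2}P(e^{\theta g/2}\psi)$$

on $L^2(\pi)$. The Chernoff method asks that $\|T_\theta\|\le1$. We use instead the condition

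$$\langle\psi,T_\theta\psi\rangle\le\|\psi\|^2+\Delta\,\frac bL\,e^{\theta L}\qquad\text{for all }\theta>0\text{ and }0\le\psi\le1,\tag{3}$$

where $L$ and $\Delta$ are constants. *Under (1), if (3) holds for $P_2$, then it holds for $P_1$.*

The idea of allowing an additive defect for bounded test functions is taken from weak Poincaré inequalities [Röckner and Wang (2001)]. These have been used for deviation bounds by Cattiaux and Guillin (2008), and for comparing kernels by Andrieu, Lee, Power and Wang (2022).

**LEMMA 1.** *Suppose (3) holds with $L\ge b$, and let $R=L+b$. Then for $\theta>0$ and $0\le u\le1$,*

$$\int e^{\theta g}(Pu)^2\,d\pi\le\int e^{-\theta g}u^2\,d\pi+\frac{2b}{R}\,e^{\theta R}\min\{4\Delta,\theta R\}.\tag{4}$$

PROOF. Let $\kappa$ be the last term in (3). Since $T_\theta$ preserves positivity, $|\psi|\le B$ implies

$$|\langle\psi,T_\theta\psi\rangle|\le\langle|\psi|,T_\theta|\psi|\rangle\le\|\psi\|^2+B^2\kappa .$$

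Put $\psi_1=e^{-\theta g/2}u$, $\psi_2=T_\theta\psi_1=e^{\theta g/2}Pu$ and $\psi_\pm=(\psi_1\pm\psi_2)/2$. All four functions are bounded by $e^{\theta b/2}$, so

$$\|\psi_2\|^2=\langle\psi_+,T_\theta\psi_+\rangle-\langle\psi_-,T_\theta\psi_-\rangle\le\tfrac12\bigl(\|\psi_1\|^2+\|\psi_2\|^2\bigr)+2e^{\theta b}\kappa .$$

As $R\le 2L$, this gives $\|\psi_2\|^2-\|\psi_1\|^2\le8\Delta(b/R)e^{\theta R}$. Since $\|Pu\|\le\|u\|\le1$, the same difference is also at most $e^{\theta b}-e^{-\theta b}\le2\theta be^{\theta R}$. □

The main step applies (4) with a tilt $\theta$ that depends on the height the partial sums still have to climb. Here and below a stationary chain is extended to negative times by running a conditionally independent copy from $X_0$. By reversibility the resulting sequence is stationary. The subscript $x$ in $\Pr_x$ and $\mathrm E_x$ indicates a start at $x$.

**PROPOSITION 2.** *Suppose (3) holds with $0<\Delta<1$, and let $b^3/L^2\le\eta\le b/2$. Then for all $z>0$ the stationary chain with kernel $P$ satisfies*

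$$\Pr\Bigl(\sum_{j=1}^m g(X_j)>2z+2\eta m\text{ for some }m\Bigr)\le16\Bigl(\frac b\eta\Bigr)^2\Bigl(1+\log\frac1\Delta\Bigr)\Delta^{\,1-\exp\{-(2z-3b)/(L+b)\}}.$$

PROOF. The bound exceeds one if $2z\le3b$, so assume $2z>3b$. The conditions on $\eta$ imply $L\ge b$, so that $R=L+b\ge2b$. Set $Y=\log(1/\Delta)$ and, for real $s$,

$$\theta(s)=\frac YR\,e^{-2(s-b)/R},\qquad\omega(s)=e^{-R\theta(s)}.$$

The function $\omega$ is increasing, $\omega(b)=\Delta$, and $R\theta(0)\le eY$.

Let $a=g-\eta$, fix an integer $k$, and define

$$u(s,x)={\Pr}_x\Bigl(\max_{0\le m\le k}\sum_{j=0}^m a(X_j)>s\Bigr).$$

This is nonincreasing in $s$ and vanishes for $s\ge(k+1)b$, so the integrals below are finite. For $s\ge0$ the Markov property gives

$$u(s+a(x),x)\le\int P(x,dy)\,u(s,y).$$

Apply (4) to $u(s,\cdot)$ with $\theta=\theta(s)$, multiply by $\omega(s)$, and integrate over $s\ge0$. After the substitution $y=R\theta(s)$, the last term contributes at most

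$$b\int_0^{eY}\min\{4\Delta/y,1\}\,dy\le4b\Delta(1+2Y).$$

Suppressing the argument $x$ in $g$ and $a$, we obtain

$$\begin{aligned}&\int\pi(dx)\int_0^\infty e^{-\theta(s)(R-g)}u(s+a,x)^2\,ds\\&\qquad\le\int\pi(dx)\int_0^\infty e^{-\theta(s)(R+g)}u(s,x)^2\,ds+4b\Delta(1+2Y).\end{aligned}\tag{5}$$

Both weights in (5) are translates of $\omega$. With $\sigma=(R/2)\log(1+g/R)$, the weight on the right is $\omega(s-\sigma)$. On the left replace $s$ by $s-a$. The range of integration becomes $s\ge a$, and the weight becomes

$$\omega\bigl(s-\sigma-a+R\operatorname{artanh}(g/R)\bigr).$$

For $|y|\le1/2$ we have $|\operatorname{artanh}y-y|\le|y|^3/2$. Hence

$$R\operatorname{artanh}(g/R)-a\ge\eta-\frac{b^3}{2R^2}\ge\frac\eta2,$$

and the weight on the left is at least $\omega(s-\sigma+\eta/2)$.

Next, $-b\log2\le\sigma\le b/2$. With $a_+=\max\{a,0\}$, it follows that

$$a_+-\sigma+\eta/2\le b.\tag{6}$$

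Indeed, if $a>0$ then $\sigma>0$ and $a+\eta/2\le b$. If $a\le0$, the left side is at most $b\log2+b/4$.

By (6), the range $0\le s\le a_+$ contributes at most $b\Delta$ to the right side of (5). Therefore

$$\int\pi(dx)\int_{a_+}^\infty\bigl[\omega(s-\sigma+\eta/2)-\omega(s-\sigma)\bigr]u(s,x)^2\,ds\le b\Delta(5+8Y).$$

The integrand is nonnegative. Restrict to $s\le z$, where $u(s,x)\ge u(z,x)$, and use (6) again to get

$$\begin{aligned}\int_{a_+}^z\bigl[\omega(s-\sigma+\eta/2)-\omega(s-\sigma)\bigr]ds&=\int_0^{\eta/2}\bigl[\omega(z-\sigma+y)-\omega(a_+-\sigma+y)\bigr]dy\\&\ge\frac\eta2\bigl[\omega(z-b/2)-\Delta\bigr].\end{aligned}$$

Since $u\le1$ and $\eta\le b/2$, we conclude that

$$\int u(z,x)^2\,\pi(dx)\le\frac{16b}{\eta}(1+Y)\frac{\Delta}{\omega(z-b/2)}=\frac{16b}{\eta}(1+Y)\,\Delta^{1-\exp\{-(2z-3b)/R\}}.\tag{7}$$

By monotone convergence, (7) also holds with $k=\infty$.

It remains to join two climbs of height $z$. Let $G_i$ be the event that both

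$$\sup_{l\le i}\sum_{j=l}^i a(X_j)>z\qquad\text{and}\qquad\sup_{l\ge i}\sum_{j=i}^l a(X_j)>z .$$

Given $X_i$, these two events are independent and each has probability $u(z,X_i)$. So $\Pr(G_i)$ is the left side of (7).

Put $U_m=\sum_{j=1}^m a(X_j)$. Every level $s$ with $z<s<U_m-z$ satisfies $U_{i-1}\le s<U_i$ for some $1\le i\le m$. For this $i$ we have $U_i>z$ and $U_m-U_{i-1}>z$, so $G_i$ occurs. A single index $i$ covers an interval of levels of length at most $b$. Thus

$$U_m\le2z+b\sum_{i=1}^m1_{G_i}\qquad\text{for all }m.$$

On the event in the proposition, $U_m>2z+\eta m$ for some $m$, and so $m^{-1}\sum_{i=1}^m1_{G_i}>\eta/b$. By the maximal ergodic inequality this has probability at most $(b/\eta)\Pr(G_0)$. Now apply (7). □

## 3. Ordering of crossing probabilities.

To use Proposition 2 we must deduce (3) from a small probability under $P_2$. The tool is the Schur test. Let $H$ be a bounded nonnegative kernel with $\pi(dx)H(x,dy)$ symmetric, and let $h>0$ be bounded and bounded away from zero. Then

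$$\langle\varphi,H\varphi\rangle\le\int\varphi^2\,\frac{Hh}{h}\,d\pi.\tag{8}$$

This follows by integrating $2\varphi(x)\varphi(y)\le\varphi(x)^2h(y)/h(x)+\varphi(y)^2h(x)/h(y)$. In the next proof $h$ is built from a modification of the stationary waiting time of Loynes (1962).

**LEMMA 3.** *Let $|g|\le1$ and $t>0$. Let $\delta$ be the probability that $\sum_{j=1}^m g(X_j)>t$ for some $m$, for the stationary chain with reversible kernel $P$. Then for $\theta>0$ and $0\le\psi\le1$,*

$$\langle\psi,T_\theta\psi\rangle\le\|\psi\|^2+\delta\,\theta e^{\theta(t+1)}.$$

PROOF. Let $A_i$ be the event that $\sum_{j=i}^l g(X_j)>t$ for some $l\ge i$, and put $\xi_i=g(X_i)-1_{A_i}$.

Every sum $\xi_i+\dots+\xi_l$ is at most $t$. To see this, let $j$ be the first index in $[i,l]$ at which $A_j$ fails. The terms before $j$ are nonpositive, and the remaining terms add up to at most $t$. If there is no such $j$, all terms are nonpositive.

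Consequently

$$W_i=\max\Bigl\{0,\ \sup_{l\ge i}\sum_{j=i}^l\xi_j\Bigr\}$$

lies in $[0,t]$. It is a function of $X_i,X_{i+1},\dots$, and $W_0\ge\xi_0+W_1$. Set $h(x)=\mathrm E_xe^{\theta W_0}$ and $q(x)=\Pr_x(A_0)$, so that $\pi(q)=\delta$. Then

$$e^{-\theta g(x)}h(x)\ge\mathrm E_x\bigl[e^{\theta W_1}(1-\theta1_{A_0})\bigr]\ge Ph(x)-\theta e^{\theta t}q(x).$$

Since $h\ge1$, this gives $Ph/h\le e^{-\theta g}+\theta e^{\theta t}q$. Apply (8) with $H=P$ and $\varphi=e^{\theta g/2}\psi$. □

**THEOREM 4.** *Let $K>0$ and $0<\gamma<1-e^{-K}$. There is a constant $C=C(K,\gamma)$ with the following property. Let $P_1,P_2$ be $\pi$-reversible and satisfy (1), let $f$ be measurable, and let $c$ be a constant with $|f-c|\le1$. If $0<\eta\le1$ and $t\ge C\eta^{-1/2}$, then*

$${\Pr}_1\bigl(S_m>Kt+(c+\eta)m\text{ for some }m\bigr)\le C\eta^{-2}\,\Bigl[{\Pr}_2\bigl(S_m>t+cm\text{ for some }m\bigr)\Bigr]^\gamma.\tag{9}$$

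PROOF. Let $\delta$ be the probability on the right, and let $g=f-c$. Choose $\zeta\in(0,1)$ and $\gamma'$ with $\gamma<\gamma'<1-e^{-K/(1+\zeta)}$. Take $C\ge2$, and put

$$b=1,\qquad L=(1+\zeta)t+1,\qquad\Delta=3\delta/\zeta .$$

Since $L\le3t$ and $\theta\le e^{\theta\zeta t}/(\zeta t)$, Lemma 3 shows that $P_2$ satisfies (3). By (1), so does $P_1$.

If $\Delta\ge1$, then (9) is trivial for large $C$. If $0<\Delta<1$, apply Proposition 2 to $P_1$ with $2z=Kt$ and with $\eta/2$ in place of $\eta$. The requirement $L^{-2}\le\eta/2\le1/2$ is met. Because $t\ge C$, the exponent

$$1-\exp\Bigl\{-\frac{Kt-3}{(1+\zeta)t+2}\Bigr\}$$

is at least $\gamma'$ once $C$ is large. The left side of (9) is then at most $64\eta^{-2}(1+\log(1/\Delta))\Delta^{\gamma'}$. This proves (9), because $(1+\log(1/\Delta))\Delta^{\gamma'-\gamma}$ is bounded on $(0,1)$. If $\delta=0$, then (3) holds for every $\Delta>0$, and we let $\Delta\to0$. □

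The ratio $(1-e^{-K})/K$ tends to one as $K\to0$. For this reason nothing is lost in passing from (9) to asymptotic variances.

**COROLLARY 5** [Tierney (1998)]. *If $P_1,P_2$ are $\pi$-reversible and satisfy (1), then (2) holds.*

PROOF. First let $\pi(f)=0$, $|f|\le1/2$ and $\|f\|>0$. Fix $\lambda\in(0,1)$ and let $\Pi(x,\cdot)=\pi$. The kernels $\tilde P_i=\lambda P_i+(1-\lambda)\Pi$ are reversible and satisfy (1). Their asymptotic variances are

$$v_i=\langle f,(I+\lambda P_i)(I-\lambda P_i)^{-1}f\rangle>0 .$$

These kernels are uniformly ergodic. The perturbation theorem of Nagaev (1957) [see also Hennion and Hervé (2001)] therefore provides, for small $|\theta|$, a function $1/2\le h_{i,\theta}\le2$ and an analytic $\Lambda_i(\theta)$ with

$$\tilde P_i(e^{\theta f}h_{i,\theta})=e^{\Lambda_i(\theta)}h_{i,\theta},\qquad\Lambda_i(\theta)=v_i\theta^2/2+O(|\theta|^3).$$

For small $c>0$ the equation $\Lambda_i(\theta)=c\theta$ has a positive root $\vartheta=\vartheta_i(c)\sim2c/v_i$. The process $e^{\vartheta(S_m-cm)}h_{i,\vartheta}(X_m)$ is then a martingale under $\tilde P_i$.

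Stop it when $S_m-cm$ first exceeds $t$. The stopped martingale is bounded. Its limit lies between $e^{\vartheta t}/2$ and $2e^{\vartheta(t+1)}$ if the line is crossed, and by the ergodic theorem it is zero otherwise. So the crossing probability is $\exp\{-\vartheta_i(c)t+O(1)\}$ as $t\to\infty$.

Apply (9) to $\tilde P_1,\tilde P_2$ with $\eta=c^2$, and let $t\to\infty$. This gives $K\vartheta_1(c+c^2)\ge\gamma\vartheta_2(c)$, and letting $c\to0$ gives $v_1\le(K/\gamma)v_2$. Now let $\gamma\uparrow1-e^{-K}$ and then $K\to0$ to obtain $v_1\le v_2$.

For fixed $\lambda$ the $v_i$ are bounded quadratic forms in $f$, so the inequality extends to all centered $f\in L^2(\pi)$. By the spectral theorem, $v_i\to v(f,P_i)$ in $[0,\infty]$ as $\lambda\to1$. □

## 4. Runs of fixed length.

The right side of (9) involves the whole path of the second chain. We now assume only that a single average is accurate. Reversibility and a median argument, as in Lévy's inequality, supply enough information about the intermediate sums.

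**LEMMA 6.** *Let $|f|\le1$ and $\varepsilon>0$, and let $\delta=\Pr(|\bar f_n|>\varepsilon)$ for the stationary chain with reversible kernel $P$. For an even integer $d\ge2$, put*

$$J=\lceil n/d\rceil,\qquad\tau=\varepsilon n+d,\qquad g=f-\tau/n .$$

*Then for $\theta>0$ and $0\le\psi\le1$,*

$$\langle\psi,T_\theta\psi\rangle\le\|\psi\|^2+\frac{8J\delta}{d}\,e^{\theta(2\tau+d)}.$$

PROOF. We use the sums

$$Z_k=\sum_{i=1}^k\frac{f(X_{i-1})+f(X_i)}2,$$

which are unchanged by reversing the path. Since $|Z_{Jd}-S_n|\le d$, we have $\Pr(|Z_{Jd}|>\tau)\le\delta$.

For $1\le j\le J$ let $\mu_j(x)$ be the smallest median of $Z_{(J-j)d}$ under $\Pr_x$. In particular $\mu_J=0$. Let $B_j$ be the corresponding sum over the $(J-j)d$ transitions before time zero. Given $X_0$, it is independent of $Z_{jd}$ and has median $\mu_j(X_0)$. Also $B_j+Z_{jd}$ has the law of $Z_{Jd}$. Treating the two tails separately gives

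$$\Pr\bigl(|Z_{jd}+\mu_j(X_0)|>\tau\bigr)\le2\Pr\bigl(|Z_{jd}+B_j|>\tau\bigr)\le2\delta .$$

Let $A$ be the union over $j$ of the events on the left, so that $\Pr(A)\le2J\delta$.

Set $l_0=0$ and $l_j=-\mu_j-\tau$ for $j\ge1$. Define $V_j=Z_{jd}$ on $A^c$ and $V_j=l_j(X_0)$ on $A$. Then

$$l_j(X_0)\le V_j\le l_j(X_0)+2\tau,\qquad V_0=0,\qquad V_J\le\tau .$$

Hence the functions $h_j(x)=\mathrm E_xe^{\theta V_j}$ satisfy

$$h_0=1,\qquad h_J\le e^{\theta\tau},\qquad e^{\theta V_j}\le e^{2\theta\tau}h_j(X_0).\tag{10}$$

They are bounded and bounded away from zero because $f$ is bounded.

Let a prime denote the shift of the path by $d$ steps. Write

$$q(X_0,\dots,X_d)=\Pr(A\cup A'\mid X_0,\dots,X_d),$$

computed from the kernel $P$, and define

$$\chi=\Bigl(1-e^{2\theta\tau}\bigl[q(X_0,\dots,X_d)+q(X_d,\dots,X_0)\bigr]\Bigr)_+ .$$

By reversibility, $\mathrm E(1-\chi)\le8J\delta e^{2\theta\tau}$. Both $\chi$ and $Z_d$ are invariant under reversal of $(X_0,\dots,X_d)$. So

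$$H\varphi(x)=\mathrm E_x\bigl[e^{\theta Z_d}\chi\,\varphi(X_d)\bigr]$$

defines a nonnegative kernel that is symmetric with respect to $\pi$.

For $0\le j<J$ we have $V_{j+1}=Z_d+V_j'$ outside $A\cup A'$. The last inequality in (10) gives

$$\mathrm E\bigl[e^{\theta V_j'}1_{(A\cup A')^c}\bigm|X_0,\dots,X_d\bigr]\ge h_j(X_d)\bigl(1-e^{2\theta\tau}q(X_0,\dots,X_d)\bigr)_+\ge\chi\,h_j(X_d).$$

Therefore $Hh_j\le h_{j+1}$. For $h=(h_0h_1\cdots h_{J-1})^{1/J}$, Hölder's inequality yields

$$Hh\le(h_1\cdots h_J)^{1/J}=(h_J/h_0)^{1/J}h\le e^{\theta\tau/J}h .$$

By (8), $\langle\psi,H\psi\rangle\le e^{\theta\tau/J}\|\psi\|^2$. Since $Z_d\le d$ and $Jd\ge n$,

$$\begin{aligned}\langle\psi,T_\theta^d\psi\rangle&=e^{-\theta\tau d/n}\,\mathrm E\bigl[\psi(X_0)e^{\theta Z_d}\psi(X_d)\bigr]\\&\le e^{-\theta\tau d/n}\bigl[\langle\psi,H\psi\rangle+e^{\theta d}\,\mathrm E(1-\chi)\bigr]\\&\le\|\psi\|^2+8J\delta e^{\theta(2\tau+d)}.\end{aligned}$$

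As $d$ is even, $d(y-1)\le y^d-1$ for all real $y$. The spectral theorem gives $d(T_\theta-I)\le T_\theta^d-I$, and the result follows. □

**THEOREM 7.** *Let $K>1$, $r>0$ and $0<\gamma<1-e^{-r(K-1)/2}$. There is a constant $C=C(K,r,\gamma)$ with the following property. Let $P_1,P_2$ be $\pi$-reversible and satisfy (1), and let $f$ be measurable with $|f|\le1$. If $0<\varepsilon\le1$ and $n\ge C\varepsilon^{-3/2}$, then*

$${\Pr}_1\bigl(|\bar f_m|>K\varepsilon\text{ for some }m\ge rn\bigr)\le C\varepsilon^{-3}\,\bigl[{\Pr}_2(|\bar f_n|>\varepsilon)\bigr]^\gamma.\tag{11}$$

PROOF. The left side vanishes unless $K\varepsilon<1$, which we assume. Choose $\zeta\in(0,1)$ and $\gamma'$ such that $1+4\zeta<K$ and

$$\gamma<\gamma'<1-\exp\Bigl\{-\frac{r(K-1-4\zeta)}{2+6\zeta}\Bigr\}.$$

Since $\varepsilon n\ge C$, for large $C$ there is an even $d$ with $\zeta\varepsilon n\le d\le2\zeta\varepsilon n$. In the notation of Lemma 6, applied to $P_2$, put $L=2\tau+d$. Then

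$$\tau/n\le(1+2\zeta)\varepsilon<1,\qquad J\le\frac2{\zeta\varepsilon},\qquad\frac Ld\le\frac5\zeta,\qquad2\varepsilon n\le L\le(2+6\zeta)\varepsilon n .$$

So $P_2$, and hence $P_1$, satisfies (3) with $g=f-\tau/n$, $b=2$ and $\Delta=40\delta/(\zeta^2\varepsilon)$. The cases $\Delta\ge1$ and $\Delta=0$ are handled as in Theorem 4.

Otherwise apply Proposition 2 to $P_1$ with

$$\eta=\zeta\varepsilon,\qquad2z=r(K-1-4\zeta)\varepsilon n .$$

The requirement $8/L^2\le\eta\le1$ holds if $C^2\ge2/\zeta$, and the exponent is at least $\gamma'$ if $C$ is large. If $m\ge rn$ and $S_m>K\varepsilon m$, then

$$\sum_{j=1}^m g(X_j)-2\eta m>(K-1-4\zeta)\varepsilon m\ge2z .$$

The probability that this happens for some $m$ is at most

$$64(\zeta\varepsilon)^{-2}\bigl(1+\log(1/\Delta)\bigr)\Delta^{\gamma'}\le C'\varepsilon^{-2-\gamma}\delta^\gamma,$$

where $C'$ depends only on $K$, $r$ and $\gamma$. Adding the same bound for $-f$ proves (11). □

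When $\pi(f)=0$, the two sides of (11) involve the error probabilities of the two samplers. By lengthening the run of $P_1$ by a fixed factor $r$, one can bring both $K$ and $\gamma$ as close to one as desired. This orders polynomial rates of decay, which the large deviation rate function does not detect.

**COROLLARY 8.** *Let $P_1,P_2$ and $f$ be as in Theorem 7, and let $0<\varepsilon<\varepsilon'\le1$. If $\Pr_2(|\bar f_n|>\varepsilon)=O(n^{-\alpha})$ for some $\alpha>0$, then for every $\alpha'<\alpha$,*

$${\Pr}_1\Bigl(\sup_{m\ge n}|\bar f_m|>\varepsilon'\Bigr)=O(n^{-\alpha'}).$$

PROOF. We may assume $\alpha'>0$. Take $K=\varepsilon'/\varepsilon$, $\gamma=\alpha'/\alpha$ and $r$ large, and apply (11) with run length $\lfloor n/r\rfloor$. □

Some factor that grows as $\varepsilon\to0$ is needed in (11). Let $\varepsilon<1/(2K)$ and let the state be a pair of independent coordinates, a uniform sign and a Bernoulli variable with mean $2K\varepsilon$. Let $f$ be their product. Take $P_2=I$, and let $P_1$ redraw the second coordinate. Then $P_1\succeq P_2$, the probability on the right of (11) is $2K\varepsilon$, and the probability on the left is one. So $\varepsilon^{-3}$ cannot be replaced by a factor of smaller order than $\varepsilon^{-\gamma}$. The best power of $\varepsilon$ is not determined here.

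## 5. Sharpness of the exponents.

It is natural to ask whether $\gamma=1$ becomes possible when $K$ and $r$ are large. It does not, and the thresholds in Theorems 4 and 7 are exact.

**PROPOSITION 9.** *Consider finite state spaces, $\pi$-reversible matrices $P_1\succeq P_2$ with positive entries, and functions with $\pi(f)=0$.*

(i) *Let $K>0$ and $\gamma>1-e^{-K}$. There is an $\eta\in(0,1)$ such that, for arbitrarily large fixed $t$, the ratio*

$$\frac{\Pr_1(S_m>Kt+(c+\eta)m\text{ for some }m)}{[\Pr_2(S_m>t+cm\text{ for some }m)]^\gamma}$$

*is unbounded over such examples with $c>0$ and $|f-c|\le1$.*

(ii) *Let $K>1$, $r>0$ and $\gamma>1-e^{-r(K-1)/2}$. There is an $\varepsilon\in(0,1)$ such that, for arbitrarily large fixed $n$, the ratio*

$$\frac{\Pr_1(|\bar f_{\lceil rn\rceil}|>K\varepsilon)}{[\Pr_2(|\bar f_n|>\varepsilon)]^\gamma}$$

*is unbounded over such examples with $|f|\le1$.*

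PROOF. Let $\kappa_0=K$ in case (i) and $\kappa_0=r(K-1)/2$ in case (ii). Choose $\kappa>\kappa_0$ with $1-e^{-\kappa}<\gamma$. Choose $\varepsilon$, the reciprocal of an even integer, so small that $\kappa(1-4\varepsilon)>\kappa_0$ and, in case (ii), $4\kappa\varepsilon<r$.

For a large integer $k$, let $D$ be an odd integer nearest to $\kappa k$, and put

$$y_i=1-(1-1/k)^i,\qquad0\le i\le D .$$

Then $y_{i+1}-y_i=(1-y_i)/k$, and $y_D<\gamma$ for large $k$. With these quantities fixed, a further parameter $\rho$ will tend to zero. Implied constants do not depend on $\rho$.

The state space is the path $*,0,1,\dots,D$. Give the edge $\{i-1,i\}$ weight $\rho^{y_i}$ for $1\le i\le D$. Give weight one to the edge $\{*,0\}$ and to a loop at $0$. Give a loop at $*$ a weight $w$, where $w=1$ in case (i), and $w=1+o(1)$ is specified below in case (ii).

Let $Q_1$ be the random walk on this weighted graph and $\pi$ its invariant distribution. Then

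$$\pi(i)\asymp\rho^{y_i},\qquad Q_1(i,i+1)\asymp\rho^{y_{i+1}-y_i}\ \ (0\le i<D),\qquad Q_1(i,i-1)\asymp1\ \ (i\ge1).$$

Obtain $Q_2$ from $Q_1$ by rejecting all moves along $\{*,0\}$ and along the edges $\{i,i+1\}$ with $i$ odd. Its closed classes are $\{*\}$ and the pairs $\{i-1,i\}$ with $i$ odd. Finally put $P_j=(1-\rho)Q_j+\rho\Pi$. These matrices are positive and reversible, and $P_1\succeq P_2$.

Let $N_m$ count the odd states among $X_1,\dots,X_m$. Under $Q_2$, a step from any state lands on a given odd state $i$ with probability $O(\rho^{(1-y_i)/k})$. So the stationary $Q_2$ chain is at $i$ at $k+1$ specified times with probability $O(\rho^{y_i}\rho^{1-y_i})=O(\rho)$. Over a fixed number of steps, $P_2$ uses $\Pi$ with probability $O(\rho)$. Hence

$${\Pr}_2(N_m>k)=O(\rho)\qquad\text{for each fixed }m.\tag{12}$$

Under $P_1$, on the other hand,

$${\Pr}_1\bigl((X_1,\dots,X_{2D+1})=(0,1,\dots,D,\dots,1,0)\bigr)\asymp\rho^{y_D}.\tag{13}$$

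This excursion makes $D$ visits to odd states. By the choice of $\varepsilon$,

$$\frac{D-2\varepsilon(2D+1)}{k}\to\kappa(1-4\varepsilon)>\kappa_0\qquad\text{as }k\to\infty.\tag{14}$$

For (i), let $F$ be the set of odd states and take

$$f=1_F-\pi(F),\qquad c=\varepsilon-\pi(F),\qquad\eta=\varepsilon,\qquad t=k .$$

Then $c>0$ for small $\rho$, and $S_m-cm=N_m-\varepsilon m$. By (14), for large $k$ the excursion in (13) crosses the line in the numerator.

A crossing in the denominator requires $N_m>k+\varepsilon m$ for some $m$. Each step of $P_2$ lands in $F$ with conditional probability at most $p=O(\rho^\beta)$, where $\beta=(1-y_D)/k$. Thus $\Pr_2(N_m>\varepsilon m)\le(2p^\varepsilon)^m$. The sum of these bounds over $m>1/(\beta\varepsilon)$ is $O(\rho)$, and (12) covers the remaining $m$. The ratio is therefore at least a constant times $\rho^{y_D-\gamma}$, which tends to infinity.

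For (ii), take

$$n=\frac k{2\varepsilon},\qquad f(*)=\varepsilon,\qquad f(i)=1_F(i)-\varepsilon\quad(0\le i\le D).$$

The total weight at state $0$ tends to $2$, that at each $i\ge1$ tends to $0$, and that at $*$ is $1+w$. So there is a choice $w=1+o(1)$ for which $\pi(f)=0$.

A path that stays at $*$ has $S_n=\varepsilon n$. A path that avoids $*$ has $S_n=N_n-\varepsilon n$, so $|S_n|\le\varepsilon n$ unless $N_n>k$. All other paths have $\Pr_2$-probability $O(\rho)$ in total. By (12), $\Pr_2(|\bar f_n|>\varepsilon)=O(\rho)$.

Let $M=\lceil rn\rceil$. For large $k$ we have $M\ge2D+1$, since $4\kappa\varepsilon<r$. With $\Pr_1$-probability of order $\rho^{y_D}$, the chain performs the excursion in (13) and then stays at $*$ until time $M$. On this path

$$S_M=\varepsilon M+D-2\varepsilon(2D+1).$$

Since $(K-1)\varepsilon M/k\to\kappa_0$, (14) shows that $S_M>K\varepsilon M$ for large $k$. The ratio is again at least a constant times $\rho^{y_D-\gamma}$. □

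In these examples the additional moves of $P_1$ link a sequence of increasingly unlikely regions. None of these regions readily produces a large error by itself, but a single excursion through all of them does. As a result, off-diagonal domination does not order error probabilities up to a constant factor, whatever fixed allowance is made in accuracy and run length. Whether (9) and (11) hold with $\gamma$ equal to the threshold is left open.
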